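\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\renewcommand{\H}{\mathcal{H}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}

\title{Limit sets and surviving actions of population games on dynamic community networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this letter, we ask which long-run behaviors the replicator equation on dynamic community networks can produce in a given game with positive rewards. We prove that, on every network with self-loops and under every action-independent migration process, each action that survives along an interior solution maximizes the expected \emph{logarithm} of the reward for some belief on the limit set. For almost every matrix game this is the only restriction: each compact connected set with this property is approximated by the limit sets of an open set of solutions, on a suitable directed network with periodic migration. For almost every positive matrix $A$, the actions that survive on some network are therefore exactly the rationalizable actions of the game $\log A$. Over all matrix games, the logarithm remains the sharp criterion for elimination when interactions are symmetric. In particular, a strictly dominated action can recurrently take over almost the whole population.
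\end{abstract}

\section{Introduction}

A central task of evolutionary game theory is to identify the solution concept that a learning process enforces~\cite{HS98,Sandholm}. For the replicator equation in a well-mixed population, evolutionarily stable states are asymptotically stable, and interior solutions can converge only to Nash equilibria. Even when they do not converge, they eliminate all iteratively strictly dominated actions~\cite{Akin,SZ}, so that only rationalizable actions~\cite{Bernheim,Pearce} survive. This last property depends on the learning rule. It extends to convex monotone dynamics~\cite{HW}, but fails for many other protocols~\cite{HW,HS11,MV}. It also fails for the discrete-time replicator map~\cite{DS}, for which the relevant notion is dominance in logarithmic payoffs~\cite{CS,Viossat}.

Much less is known for structured populations. Como, Fagnani, and Zino~\cite{CFZ} introduced imitation dynamics on static community networks and proved convergence for potential games on undirected networks. Govaert, Zino, and Tegling~\cite{GZT} let individuals migrate between the communities in response to the environment. They showed that a convergent population state tends to a restricted Nash equilibrium, and they obtained an evolutionary folk theorem for two actions and symmetric interactions. They left open the case of more actions, the full description of the asymptotic behavior, and the role of symmetry.

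These results concern special classes of games, or solutions that are assumed to converge. In applications, moreover, interaction strengths and migration rates are seldom known. One would then like to know what can be predicted from the game alone: which long-run behaviors are compatible with \emph{some} dynamic community network?

Here, we answer this question. Call a set of population states \emph{justified} if each action used in it maximizes the expected logarithm of the reward under some probability distribution on that same set. For games with positive Lipschitz rewards, we prove the following.
\begin{enumerate}
\item The limit set of every interior solution is justified. The network needs self-loops, but it may be directed or disconnected, and communities may empty out (Theorem~\ref{th:nec}).
\item For nondegenerate games, which include almost all matrix games, the Hausdorff closure of the family of all such limit sets consists exactly of the compact connected justified sets (Theorems~\ref{th:track} and~\ref{th:char}). This determines which actions can survive, and in which games convergence holds on every network.
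\item With symmetric interactions, migration can stabilize, to any accuracy, every improvement cycle on which each action used is somewhere the unique best reply (Theorem~\ref{th:cycle}). Moreover, strict dominance for an increasing continuous utility $u$ forces extinction in all matrix games if and only if $u$ is a concave function of the logarithm (Theorem~\ref{th:sharp}).
\end{enumerate}

The closest earlier result is the logarithmic criterion for the discrete-time map~\cite{CS}, see also~\cite[Sec.~4]{Viossat}. There, the logarithm is built into the update rule, and the criterion is only a sufficient condition for elimination in a given game. The model of~\cite{GZT} runs in continuous time, with rates linear in the rewards, and we obtain a condition that is necessary and sufficient game by game. Our converse also differs from universality results such as~\cite{AFP}, where the game is designed. We fix the game and design the network. The networks we build depend on the game and on the accuracy, and their initial states include communities that nearly agree on one action.

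Section~\ref{sec:model} recalls the model and defines the solution concept. Section~\ref{sec:results} contains the results and their proofs. Section~\ref{sec:cases} applies them to two games, and Section~\ref{sec:conclusion} lists open problems.

\textit{Notation:} The all-one vector is $\mathbf 1$, and $e_i$ is the $i$-th unit vector. For vectors and matrices, $\|\cdot\|$ is the sum of the absolute values of the entries. Scalar functions, such as $\log$, act on matrices entrywise. Open sets are understood relative to the state space in question.

\section{Model}\label{sec:model}

\subsection{Population game}

Let $\A$ be a finite set of at least two actions, and let $\Y$ be the simplex of \emph{population states} over $\A$. The face spanned by $\S\subseteq\A$ is $\Y_\S$. A set $\Omega\subseteq\Y$ \emph{uses} action $i$ if $y_i>0$ for some $y$ in $\Omega$. Action $i$ earns the reward $r_i(y)$. In a \emph{matrix game}, $r(y)=Ay$ for a matrix $A$ with positive entries.

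\begin{assumption}\label{as:r}
The rewards are Lipschitz and take values in an interval $[\underline r,\overline r]$ with $\underline r>0$.
\end{assumption}

\subsection{Dynamic community network}

The population is spread over a finite set $\H$ of communities, and $x_{ih}$ is the mass of $i$-players in community $h$. The \emph{system state} $x$ lies in $\X=\{x\geq0:\|x\|=1\}$. It determines the population state $y_i=\sum_hx_{ih}$ and the community densities $\eta_h=\sum_ix_{ih}$. The dynamics of~\cite{GZT} are
\begin{multline}\label{eq:dyn}
\dot x_{ih}=\sum_{k}\big(q_{kh}x_{ik}-q_{hk}x_{ih}\big)\\
+r_i(y)\,\eta_h\sum_kW_{hk}x_{ik}-D_hx_{ih},
\end{multline}
where $D_h=\sum_{j,k}W_{hk}x_{jk}r_j(y)$. The constant matrix $W$ gives the interaction strengths, and $q_{hk}$ is the rate of migration from $h$ to $k$. This rate is the same for all actions. It may depend on the state and on exogenous or dynamic environmental variables, and we only need its value $q_{hk}(t)$ along the solution.

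\begin{assumption}\label{as:W}
$W$ is non-negative with positive diagonal. The rates $q_{hk}(t)$ are non-negative, measurable, and locally bounded.
\end{assumption}

Both assumptions are in force in all theorems. A \emph{network} is a choice of $\H$, $W$, and $q$. It is \emph{symmetric} if $W=W^\top$. It is \emph{seasonal} if all entries of $W$ are positive and the rates are positive smooth functions of time alone, with a common period. Seasonal networks also satisfy the connectivity assumption of~\cite{GZT}.

A solution is \emph{interior} if all entries of $x(0)$, and hence of $x(t)$, are positive. Its \emph{limit set} is the set of accumulation points of $y(t)$ as $t\to\infty$, which is nonempty, compact, and connected. Action $i$ \emph{survives} if the limit set uses it.

\subsection{Justified sets}

A \emph{belief} $\pi$ on a set $\Omega\subseteq\Y$ is a list of $|\A|$ points $y^n$ in $\Omega$, not necessarily distinct, with probabilities $\pi_n$. The \emph{margin} of action $i$ is
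\[
M_i(\pi)=\min_{j\neq i}\sum_n\pi_n\log\frac{r_i(y^n)}{r_j(y^n)}.
\]
By Carath\'eodory's theorem, longer lists would yield no further values of the margin.

\begin{definition}
A nonempty compact set $\Omega$ is \emph{justified} if, for each action $i$ that it uses, some belief $\pi$ on $\Omega$ has $M_i(\pi)\geq0$. It is \emph{strictly justified} if these margins can be chosen positive.
\end{definition}

A single point is justified exactly when it is a Nash equilibrium. Let $\R$ be the union of all $\S$ for which $\Y_\S$ is justified. Then $\Y_\R$ is justified and contains every justified set.

\begin{definition}
A game is \emph{nondegenerate} if, whenever $i\in\S\subseteq\A$, the function $M_i$ on the space of beliefs on $\Y_\S$ has no local maximum of value zero.
\end{definition}

In a nondegenerate game, a belief on $\Y_\S$ that gives $i$ in $\S$ a non-negative margin is a limit of beliefs on $\Y_\S$ that give it a positive one. The first part of the next lemma is Pearce's duality~\cite{Pearce}.

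\begin{lemma}\label{le:basic}
\begin{enumerate}
\item Let $\Omega$ be nonempty and compact. All beliefs on $\Omega$ have $M_i<0$ if and only if there is $\sigma$ in $\Y$ with
\begin{equation}\label{eq:dom}
r_i(y)<\prod_jr_j(y)^{\sigma_j}\quad\text{for all }y\in\Omega .
\end{equation}
\item In a matrix game, $\R$ is the set left by iterated elimination of actions strictly dominated by mixed strategies in the game $\log A$.
\item Almost every matrix game is nondegenerate. For any $r$, the game $(e^{c_i}r_i)_{i\in\A}$ is nondegenerate for almost every $c$ in $\mathbb R^\A$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) All margins are negative exactly when the convex hull of the vectors $(\log r_j(y)-\log r_i(y))_j$, $y\in\Omega$, misses the non-positive orthant. This hull is compact, and \eqref{eq:dom} expresses strict separation of the two sets.

2) If $A_{il}<\prod_jA_{jl}^{\sigma_j}$ for all $l$ in $\S$, then H\"older's inequality gives, on $\Y_\S$,
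\[
(Ay)_i<\sum_ly_l\prod_jA_{jl}^{\sigma_j}\leq\prod_j(Ay)_j^{\sigma_j}.
\]
So \eqref{eq:dom} on $\Y_\S$ is equivalent to strict dominance on the columns $\S$ of $\log A$. Iterated elimination leaves the largest $\S$ none of whose members is dominated in this sense, which is $\R$.

3) Each local maximum value of $M_i$ is its supremum over some member of a fixed countable base of the topology. Hence there are countably many such values. Multiplying $r_i$ by $e^s$ adds $s$ to $M_i$, so zero is one of these values for only countably many $s$. In the parameter $c$, or $\log A$, the exceptional set is measurable: for each $k$, the parameters for which some belief has $M_i=0$, with $M_i\leq0$ on the open ball of radius $1/k$ around it, form a closed set. Fubini's theorem gives the claim.
\end{proof}

\section{Results}\label{sec:results}

\subsection{A constraint on every limit set}

Our first result holds for all games and networks. The proof sorts the $i$-players by the number of imitation events through which the action has reached them. Under \eqref{eq:dom}, each event costs a fixed factor, while players with short histories are eventually replaced. Inequality~\eqref{eq:super} below is a time-varying form of Kingman's log-convexity principle~\cite{Kingman}.

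\begin{theorem}\label{th:nec}
On every network, the limit set of every interior solution is justified. In particular, only actions in $\R$ survive, and if $y(t)$ converges then its limit is a Nash equilibrium.
\end{theorem}

\begin{proof}
Let $\Omega$ be the limit set, and suppose that all beliefs on $\Omega$ have $M_i<0$. We must show that $y_i(t)\to0$. Take $\sigma$ as in \eqref{eq:dom} and put $\rho=\prod_jr_j^{\sigma_j}$. Since $y(t)$ approaches the compact set $\Omega$, there are $\theta\in(0,1)$ and $t_0$ such that $r_i\leq\theta\rho$ along the solution for $t\geq t_0$.

Each vector $x_j=(x_{jh})_{h\in\H}$ solves the linear equation
\[
\dot x_j=\big(G(t)+r_jB(t)\big)x_j ,
\]
where $B_{hk}=\eta_hW_{hk}$, $G_{hk}=q_{kh}$ for $k\neq h$, and column $h$ of $G$ sums to $-D_h$. The matrices $G$ and $B$ do not depend on $j$. Let $g_h=\prod_jx_{jh}^{\sigma_j}$, so that $0<g_h\leq\eta_h$. Then
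\[
\frac{\dot g_h}{g_h}=\sum_kG_{hk}\sum_j\sigma_j\frac{x_{jk}}{x_{jh}}
+\sum_kB_{hk}\sum_j\sigma_jr_j\frac{x_{jk}}{x_{jh}} .
\]
By the inequality of arithmetic and geometric means, the inner sums are at least $g_k/g_h$ and $\rho g_k/g_h$, respectively. The only coefficient that can be negative is $G_{hh}$, and its inner sum equals $1$. Therefore
\begin{equation}\label{eq:super}
\dot g\geq(G+\rho B)g\geq(G+\theta^{-1}r_iB)g,\qquad t\geq t_0 .
\end{equation}

Set $z^{-1}=0$ and define non-negative vectors $z^n$, $n\geq0$, by
\[
\dot z^n=Gz^n+r_iBz^{n-1},
\]
with $z^0(t_0)=x_i(t_0)$ and $z^n(t_0)=0$ for $n\geq1$. Let $m_n=\|z^n\|$ and $c=\overline r\max_{h,k}W_{hk}$. Summing over $h$ gives
\begin{equation}\label{eq:mass}
\dot m_n\leq-\sum_hD_hz^n_h+c\,m_{n-1}.
\end{equation}
Thus $m_n\leq c^n(t-t_0)^n/n!$. For every $s>0$, the series $\sum_ns^nz^n$ therefore converges to the solution of $\dot z=(G+sr_iB)z$ with $z(t_0)=x_i(t_0)$.

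For $s=1$ we obtain $x_i=\sum_nz^n$. For $s=1/\theta$, inequality \eqref{eq:super} and the comparison principle for cooperative linear systems give $\sum_n\theta^{-n}z^n\leq Cg$, where $C=\max_hx_{ih}(t_0)/g_h(t_0)$. Hence
\begin{equation}\label{eq:tail}
m_n(t)\leq C\theta^n\quad\text{for all }n\geq0,\ t\geq t_0 .
\end{equation}

Finally, $D_h\geq\underline rW_{hh}\eta_h\geq\underline rW_{hh}z^n_h$. By \eqref{eq:mass} and the Cauchy--Schwarz inequality,
\[
\dot m_n\leq-\kappa m_n^2+c\,m_{n-1},\qquad \kappa=\underline r\min_hW_{hh}/|\H|>0 .
\]
By induction on $n$, each $m_n(t)$ tends to zero. By \eqref{eq:tail} and dominated convergence, so does $y_i=\sum_nm_n$.
\end{proof}

\subsection{Migration programs}

For the converse, we first work with an idealized system that has a single link. Fix two communities $h_1,h_2$, called the \emph{stations}. Let $W^0_{h_1h_2}=w>0$, let $W^0_{h_2h_1}$ be $0$ (a one-way link) or $w$ (a two-way link), and let all other entries of $W^0$ vanish.

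A \emph{transfer} instantly moves a prescribed fraction of one community into another, regardless of actions. A \emph{program} of length $T$ is a finite ordered list of transfers at prescribed times in $[0,T]$. Between transfers, the state follows \eqref{eq:dyn} with $W=W^0$ and $q=0$. A program defines a continuous map $P:\X\to\X$ and a population path $y^P(t,x)$ that is continuous in $(t,x)$. It acts on the densities by a stochastic matrix. A \emph{slice} is the set of states with a given density vector.

\begin{lemma}\label{le:real}
Let $K$ be a nonempty compact subset of a slice, let $V\subseteq K$ be open in that slice, and let a program of length $T$ satisfy $P(K)\subseteq V$. For every $\delta>0$, there are a seasonal network of period $T$, with $W=W^0+\epsilon\mathbf 1\mathbf 1^\top$, and an open set $U\supseteq K$ in $\X$ with the following property. For every solution starting in $U$ and every $n\geq1$, there is $v$ in $V$ such that
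\[
\|y(nT+t)-y^P(t,v)\|<\delta,\qquad0\leq t\leq T .
\]
The property persists under uniformly small changes of $r$, $W$, and $q$.
\end{lemma}

\begin{proof}
Let $\eta^*$ be the density vector of the slice. Append to $P$ the step $x\mapsto(1-\beta)x+\beta y\eta^{*\top}$. This step is generated by rates $q_{hk}$ proportional to $\eta^*_k$, and it leaves $y$ unchanged. For small $\beta>0$, the resulting map $P_\beta$ still sends $K$ into $V$. The stochastic matrix of $P$ fixes $\eta^*$, so $P_\beta$ multiplies $\|\eta-\eta^*\|$ by at most $1-\beta$.

For $\eta$ near $\eta^*$, let $\Pi x$ be the state obtained by rescaling each community $h$ to density $\eta_h^*$. The map $\Pi$ is continuous and $\|\Pi x-x\|=\|\eta-\eta^*\|$. Put
\begin{align*}
K'&=\{x:\ \|\eta-\eta^*\|\leq\zeta,\ \Pi x\in K\},\\
V'&=\{x:\ \|\eta-\eta^*\|<\zeta,\ \Pi x\in V\}.
\end{align*}
Then $K'$ is compact and $V'\subseteq K'$ is open in $\X$. For small $\zeta>0$, uniform continuity gives $P_\beta(K')\subseteq V'$ and $\|y^P(t,x)-y^P(t,\Pi x)\|<\delta/2$ on $K'$. Choose an open $U\supseteq K'$ whose closure is also mapped into $V'$.

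Now replace each transferred fraction equal to $1$ by a slightly smaller one. Replace a transfer of a fraction $f$ from $h$ to $k$ by a smooth pulse of $q_{hk}$ with integral $-\log(1-f)$, and treat the appended step likewise. Give the pulses short disjoint supports in $(0,T)$, in the prescribed order and near the prescribed times. The flow of the migration terms is non-expansive in $\|\cdot\|$ and the other terms of \eqref{eq:dyn} are bounded. So the error made during a pulse, and the change of $y$ during it, are of the order of its length. Finally, add a small $\epsilon>0$ to all rates and to all entries of $W^0$, and extend the rates periodically.

The period map and the population path of this network are uniformly as close as we wish to $P_\beta$ and $y^P$. Thus the period map sends $U$ into $V'\subseteq U$, and the claim holds with $v=\Pi x(nT)$. By continuous dependence, the same is true for nearby data.
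\end{proof}

In our programs the stations are initially empty. The contents of the other communities, called \emph{groups}, do not change while they wait. The \emph{composition} of a group is its distribution of actions. In a \emph{meeting}, two groups are moved to the stations, left there for a prescribed time, and moved out again. A group of composition $p'$ that listens to a group of composition $p$ and mass $\mu$ evolves by
\begin{equation}\label{eq:meet}
\dot p'_j=w\mu\Big(r_j(y)p_j-p'_j\sum_lr_l(y)p_l\Big).
\end{equation}
We may take $w$ large and wait with empty stations. Hence any finite list of operations can be fitted into prescribed time intervals.

\subsection{Characterization of the limit sets}

\begin{theorem}\label{th:track}
Let $\gamma:\mathbb R\to\Y$ be continuous and $T$-periodic, with strictly justified image. For every $\delta>0$, there are a seasonal network of period $T$ with at most $|\A|+5$ communities, and a nonempty open set of initial states, such that
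\[
\|y(t)-\gamma(t)\|<\delta\quad\text{for all }t\geq T .
\]
\end{theorem}

The proof keeps a small, nearly pure reserve of each action. The reserves steer the rest of the population along $\gamma$. In turn, each reserve is renewed only at those points of $\gamma$ that justify its action.

\begin{proof}
Use the one-way link, and put $\Theta=\overline r/\underline r$.

\emph{Lessons.} In a meeting, the teacher's composition $p$ is constant. By \eqref{eq:meet}, $p'(t)$ is a convex combination of $p'(0)$, with weight at most $e^{-w\mu\underline rt}$, and of an average of the normalized vectors $(r_j(y(s))p_j)_j$, $s\leq t$. So, for any $\epsilon'>0$, a long enough meeting gives
\begin{equation}\label{eq:lesson}
\frac{p'_j}{p'_i}\leq\frac{p_j}{p_i}\max_s\frac{r_j(y(s))}{r_i(y(s))}+\epsilon',
\end{equation}
for all $p'(0)$ and all $p$ with $p_i\geq1/2$. We call such a meeting a \emph{lesson}.

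\emph{Constants.} Let $\S$ be the set of actions used by $\gamma$. For each $i$ in $\S$, take a belief on $\gamma$ with positive margin and rational probabilities. Repeating its points, we find an integer $L$, times $\tau_{i1},\dots,\tau_{iL}$ in $(0,T]$, and $0<\alpha<\min\{1,\delta/6\}$ such that
\begin{equation}\label{eq:half}
\prod_{l=1}^L\ \max_{\|y-\gamma(\tau_{il})\|\leq2\alpha}\frac{r_j(y)}{r_i(y)}\leq\frac12,\qquad i\in\S,\ j\neq i .
\end{equation}
Choose a partition $0=t_0<\dots<t_N=T$ that contains these times, with $\|\gamma(t)-\gamma(t_n)\|\leq\alpha$ on $[t_{n-1},t_n]$. Set
\[
\epsilon=\frac{\alpha}{12|\A|\Theta^{L+1}},\qquad\epsilon'=\frac{\epsilon}{4L\Theta^L}.
\]

\emph{Communities.} There is one \emph{reserve} for each $i$ in $\S$, and one \emph{spare}. These have equal masses, which add up to $\alpha/2$. The remaining mass forms the \emph{bulk}, with composition $p^B$. One empty holding community and the two stations complete $\H$. In this slice, let $K$ be the set where each reserve $i$ satisfies $p_j\leq\epsilon p_i$ for all $j\neq i$. Let $V$ be the set where these inequalities are strict and $\|p^B-\gamma(0)\|<\alpha$.

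\emph{Program.} During $[t_{n-1},t_n]$ we perform two steps.

(a) Take a fraction $\alpha/2$ of the bulk, in portions proportional to $\gamma_i(t_n)$. Give portion $i$ a lesson from reserve $i$ and move it to the holding community. When all portions are done, return them to the bulk. Perform this round $J$ times, where $2(1-\alpha/2)^J<\alpha/2$.

(b) For each pair $(i,l)$ with $\tau_{il}=t_n$, give the spare a lesson from reserve $i$, and exchange the two groups.

\emph{Invariance.} Start in $K$. Each reserve is replaced $L$ times per period. By \eqref{eq:lesson} and induction, the ratios $p_j/p_i$ in reserve $i$ never exceed $\Theta^L(\epsilon+L\epsilon')\leq2\Theta^L\epsilon$. In particular, $p_i\geq1/2$ throughout. A portion taught by reserve $i$ has ratios at most $3\Theta^{L+1}\epsilon$, so it lies within $\alpha/2$ of $e_i$. One round of (a) thus acts as
\begin{equation}\label{eq:steer}
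p^B\mapsto\Big(1-\frac\alpha2\Big)p^B+\frac\alpha2\,\tilde\gamma,\qquad\|\tilde\gamma-\gamma(t_n)\|\leq\frac\alpha2 .
\end{equation}
After $J$ rounds, $\|p^B-\gamma(t_n)\|<\alpha$, whatever the initial bulk. Consequently $\|y-\gamma(t_n)\|\leq2\alpha$ during (b). By \eqref{eq:lesson} and \eqref{eq:half}, at time $T$ the ratios in each reserve are at most $\epsilon/2+L\Theta^L\epsilon'<\epsilon$. The densities are restored, so $P(K)\subseteq V$.

\emph{Tracking.} Start in $V$. At time $t_{n-1}$ we have $\|p^B-\gamma(t_n)\|<2\alpha$, and \eqref{eq:steer} preserves this bound. The mass outside the bulk never exceeds $\alpha$, so $\|y-p^B\|\leq2\alpha$. Hence $\|y(t)-\gamma(t)\|\leq5\alpha$ on $[0,T]$. Lemma~\ref{le:real}, with accuracy $\alpha$, completes the proof.
\end{proof}

\begin{remark}
The set $K$ constrains the actions only in the reserves, whose total mass is less than $\delta$. So the open set in Theorem~\ref{th:track} contains initial states with $y(0)$ within $\delta$ of any given point of $\Y$.
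\end{remark}

Call a compact set $\Omega$ \emph{realizable} if, for every $\delta>0$, some seasonal network has a nonempty open set of initial states whose limit sets lie within Hausdorff distance $\delta$ of $\Omega$. We can now state the main result.

\begin{theorem}\label{th:char}
Consider a nondegenerate game and a nonempty compact set $\Omega\subseteq\Y$. The following are equivalent:
\begin{enumerate}
\item $\Omega$ is a Hausdorff limit of limit sets of interior solutions, on arbitrary networks;
\item $\Omega$ is connected and justified;
\item $\Omega$ is realizable with at most $|\A|+5$ communities.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1), with $\Omega_k\to\Omega$. A Hausdorff limit of compact connected sets is connected. If $\Omega$ uses $i$, so does $\Omega_k$ for large $k$. Theorem~\ref{th:nec} then gives beliefs on $\Omega_k$ with $M_i\geq0$. A subsequence converges to a belief on $\Omega$ with $M_i\geq0$. This proves 2).

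Assume 2), and let $\S$ be the set of actions used by $\Omega$. The open $\delta$-neighborhood $O$ of $\Omega$ in $\Y_\S$ is connected, hence path-connected. By nondegeneracy, each $i$ in $\S$ has a belief on $O$ with positive margin. Choose a closed curve in $O$ through the points of these beliefs and through a finite $\delta$-net of $\Omega$. Its image is strictly justified and within Hausdorff distance $\delta$ of $\Omega$. Theorem~\ref{th:track} gives 3).

Finally, 3) implies 1) because every nonempty open subset of $\X$ contains states with positive entries.
\end{proof}

\begin{corollary}\label{co:surv}
Consider a nondegenerate game.
\begin{enumerate}
\item An action survives along some interior solution on some network if and only if it belongs to $\R$.
\item For $i$ in $\R$ and $\delta>0$, there are a seasonal network and a nonempty open set of initial states for which $y_i>1-\delta$ during a fraction at least $1-\delta$ of each period after the first.
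\item The population state converges along all interior solutions on all networks if and only if $|\R|=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Actions outside $\R$ vanish by Theorem~\ref{th:nec}, and $\Y_\R$ is realizable by Theorem~\ref{th:char}. This gives 1) and 3). For 2), apply Theorem~\ref{th:track} to a curve in $\Y_\R$ that rests at $e_i$ for a fraction $1-\delta$ of the period and, in the remaining time, visits the points of a belief with positive margin for each action in $\R$.
\end{proof}

By Lemma~\ref{le:basic}, for almost every matrix game, the possible survivors are thus the rationalizable actions of $\log A$, and convergence on all networks is equivalent to dominance solvability of $\log A$.

\subsection{Symmetric interactions}

If $W=W^\top$, summing \eqref{eq:dyn} over $h$ gives the identity $\dot y_i=\sum_j(x_i^\top Wx_j)(r_i-r_j)$ used in~\cite{CFZ,GZT}. Net flows then go only from worse actions to better ones, so Theorem~\ref{th:track} cannot hold for symmetric networks. We show that migration can nevertheless stabilize cycles that respect this constraint, and that the logarithm cannot be improved.

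An \emph{improvement cycle} is a closed polygon $\Gamma$ in $\Y$, with vertices $y^0,\dots,y^N=y^0$, such that each $y^{n+1}-y^n$ is a positive multiple of some $e_j-e_i$, and $r_j>r_i$ on the closed edge $[y^n,y^{n+1}]$.

\begin{theorem}\label{th:cycle}
Let $\Gamma$ be an improvement cycle. If each action used by $\Gamma$ is the unique best reply at some point of $\Gamma$, then $\Gamma$ is realizable on symmetric networks.
\end{theorem}

We use the two-way link. If a group is split equally between the stations, both halves keep a common composition. Up to a constant change of time scale, it obeys
\[
\dot p_j=p_j\Big(r_j(y)-\sum_lr_l(y)p_l\Big).
\]
We call this operation \emph{selection} in the group.

For compact sets $K,K'$, each contained in a slice, write $K\leadsto K'$ if, for every neighborhood of $K'$ in its slice, some program maps $K$ into that neighborhood. This relation is transitive. Indeed, a program that maps $K'$ into an open set does the same for a neighborhood of $K'$. For the same reason, strict bounds on the population path are preserved when such steps are composed.

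Let $\S$ be the set of actions used by $\Gamma$. After a slight contraction toward the center of $\Y_\S$, we may assume that all actions in $\S$ have positive shares on $\Gamma$. After subdividing edges, we may assume that each of them is the unique best reply at a vertex. Let $\xi>0$ be so small that these strict reward inequalities, and those on the edges, hold on the closed $\xi$-neighborhoods of the corresponding vertices and edges.

Divide the population into $m$ \emph{teams} of equal mass and a \emph{remainder} of mass $\nu\geq0$, where $m\geq2$ and $1/m+\nu<\xi/4$. Each team has one group labeled $i$ for each $i$ in $\S$. A team is \emph{at} $y^n$ if the masses of its groups are proportional to $y^n$. A group is \emph{$\epsilon$-clean} if a share of at least $1-\epsilon$ plays its label, and \emph{clean} if this holds with $\epsilon=0$. Let $K_\epsilon$ be the set of states in which all teams are at $y^0$ and all their groups are $\epsilon$-clean. The actions in the remainder are arbitrary.

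\begin{lemma}\label{le:clean}
There is $\epsilon>0$ such that $K_\epsilon\leadsto K_0$, by programs that leave the remainder untouched, keep $y$ within $\xi$ of $\Gamma$, and bring $y$ within $\xi$ of every vertex.
\end{lemma}

\begin{proof}
To \emph{advance} a team along an edge of direction $e_j-e_i$, move the required mass from its group $i$ into its group $j$, and run selection in the latter. We make $m$ laps. In lap $k$, team $k$ stays at $y^0$, while the others go around $\Gamma$ edge by edge, advancing one at a time. When they are all at a vertex where $i$ is the unique best reply, we run selection in group $i$ of team $k$.

Team $k$ and the remainder displace $y$ by less than $\xi/2$. So the reward inequalities hold as long as the average composition of the moving teams is within $\xi/2$ of the current edge or vertex. There are three kinds of steps, and each leaves all other groups unchanged.

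(i) Selection in group $i$ of team $k$. Action $i$ is present and uniformly the best, so the group converges uniformly to $e_i$. In the sense of $\leadsto$, it becomes clean.

(ii) Advancing a clean team. The merged group contains only $i$ and $j$, the share of $j$ is positive, and $r_j-r_i$ is bounded below by a positive constant. The group converges uniformly to $e_j$. In the sense of $\leadsto$, the team remains clean.

(iii) Advancing an $\epsilon$-clean team. Given $\epsilon'>0$, by (ii) there is a finite duration that would take a clean team to an $\epsilon'/2$-clean one. By uniform continuity, for small $\epsilon$ the same duration takes an $\epsilon$-clean team to an $\epsilon'$-clean one, with $y$ staying within $\xi$ of the edge.

There are finitely many steps, so the tolerances in (iii) can be chosen backward from the last step, all smaller than $\min\{\xi/4,1/2\}$. After lap $k$, all teams are at $y^0$ and teams $1,\dots,k$ are clean. Transitivity gives the claim.
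\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cycle}]
Take $\nu=0$, and subdivide the edges until they are shorter than $\xi$. The set $K_\epsilon$ is a neighborhood of $K_0$ in its slice, so Lemma~\ref{le:clean} gives a program that maps $K_\epsilon$ into its interior. Lemma~\ref{le:real}, with accuracy $\xi$, yields a symmetric seasonal network and an open set of solutions whose limit sets are within Hausdorff distance $3\xi$ of $\Gamma$. Both $\xi$ and the initial contraction can be made arbitrarily small.
\end{proof}

The last result is a network counterpart of the convexity theorem of Hofbauer and Weibull~\cite{HW}. As in their work, a Rock--Paper--Scissors cycle drives the example. As in~\cite{HS11}, dominance is made strict by a final perturbation.

\begin{theorem}\label{th:sharp}
Let $u:(0,\infty)\to\mathbb R$ be continuous and strictly increasing.
\begin{enumerate}
\item If $s\mapsto u(e^s)$ is concave, then, in every matrix game, each action strictly dominated by a mixed strategy in $u(A)$ vanishes along all interior solutions on all networks.
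\item Otherwise, for every $\delta>0$ there are a matrix game with six actions, a symmetric seasonal network, and a nonempty open set of initial states for which an action strictly dominated by a mixed strategy in $u(A)$ exceeds the share $1-\delta$ in each period after the first.
\end{enumerate}
Ordinary strict dominance, $u(s)=s$, falls under 2).
\end{theorem}

\begin{proof}
1) By Jensen's inequality, $u(A_{il})<\sum_j\sigma_ju(A_{jl})$ implies $A_{il}<\prod_jA_{jl}^{\sigma_j}$. Apply Lemma~\ref{le:basic} and Theorem~\ref{th:nec}.

2) The continuous function $u(e^s)$ is not midpoint concave. Hence there are $0<b<c<a$ with
\[
ab<c^2,\qquad u(c)<\tfrac12\big(u(a)+u(b)\big).
\]
Consider
\[
A=\begin{bmatrix}
4a&a&5a&a&a&3a\\
5a&4a&a&a&a&a\\
a&5a&4a&a&a&a\\
a&b&6a&a&a&2a\\
b&a&6a&a&a&2a\\
c&c&6a&a&a&2a
\end{bmatrix}.
\]
The triangle $e_1\to e_2\to e_3\to e_1$ is an improvement cycle. At the midpoints of its edges, the unique best replies are $2$, $3$, and $1$, in this order. Contract it to a triangle with corners $v_k$ within $\xi$ of $e_k$, add the midpoints as vertices, and form teams as above, with $y^0=v_1$. The small number $\xi$ is fixed below. The remainder consists of three groups $L_0,L_1,L_2$ of equal positive mass. When all teams are clean and at $v_k$, we have $\|y-e_k\|<2\xi$.

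Let $K$ be the subset of $K_\epsilon$ on which $p_6\geq1/2$ in $L_0$, and $p_3\geq1/2$ in $L_1$ and $L_2$. For $0\leq z\leq1$, let $Z(z)$ be the set on which all teams are clean and at $v_3$, the groups $L_1,L_2$ play only action $3$, and $L_0$ satisfies
\[
p_6\geq1/2,\qquad p_4+p_5\leq zp_6 .
\]
By step (ii) above, clean teams can be moved to any vertex. At the midpoint of $[v_2,v_3]$, selection turns any group of the remainder that contains action $3$ into a pure $3$-group. With Lemma~\ref{le:clean}, this gives $K\leadsto Z(1)$.

Fix $ab/c^2<\theta'<\theta<1$. We claim that $Z(z)\leadsto Z(\theta z)$ by the following round, in which time is scaled so that the constant factors in the equations equal one.
\begin{itemize}
\item With the teams at $v_1$, let $L_0$ meet $L_1$ for a time $\tau$.
\item With the teams at $v_2$, let $L_1$ meet $L_2$ for a time $\tau$.
\item At the next midpoint, turn $L_0$ and $L_1$, which both contain action $3$, into pure $3$-groups.
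\item With the teams at $v_3$, run selection in $L_2$ for a time $\tau'$. Then exchange $L_0$ and $L_2$.
\end{itemize}
In a two-way meeting, \eqref{eq:meet} and its mirror image form a linear system for $(p_j,p'_j)$ with bounded coefficients. If $p'_j(0)=0$ and $\|y-e_k\|<2\xi$, then
\[
p'_j(\tau)=\tau p_j(0)\big(A_{jk}+O(\tau+\xi)\big),
\]
with constants that depend only on $A$. Let $p$ be the initial composition of $L_0$. After the two meetings, the share of $j\in\{4,5,6\}$ in $L_2$ is therefore
\[
\tau^2p_j\big(A_{j1}A_{j2}+O(\tau+\xi)\big).
\]
The product $A_{j1}A_{j2}$ equals $ab$ for $j=4,5$, and $c^2$ for $j=6$. Fix $\tau$ so small that, for all $\xi\leq\tau$, the group $L_2$ then satisfies $p_4+p_5\leq\theta'zp_6$ and $p_6\geq\tau^2c^2/4$.

During the final selection, for small $\xi$, we have $r_6-r_k\geq a/2$ for $k\leq3$, and $|r_j-r_6|=O(\xi)$ for $j=4,5$. Fix $\tau'$ with $4e^{-a\tau'/2}/(\tau c)^2\leq1-\theta$. Then fix $\xi$ so small that the ratio $(p_4+p_5)/p_6$ grows by a factor of at most $\theta/\theta'$ in time $\tau'$. At the end of the round,
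\[
p_1+p_2+p_3\leq(1-\theta)p_6,\qquad p_4+p_5\leq\theta zp_6 ,
\]
so $p_6\geq1/2$. This proves the claim.

The compact sets $Z(\theta^n)$ decrease to $Z(0)$, so $K\leadsto Z(0)$. On $Z(0)$, selection turns $L_0$ into a pure $6$-group. All groups are now pure.

It remains to move the teams from $v_3$ to $v_1$, which we do by a detour. We have $r_6>r_3$ on $[e_3,e_6]$ and $r_1>r_6$ on $[e_6,e_1]$, and hence also near these segments. Merge with $L_0$ all the $3$-players that the edge $[v_3,v_1]$ would convert, and run selection. They become $6$-players, and $y_6$ reaches $1-O(\xi)$, which exceeds $1-\delta/2$ if $\xi$ was chosen small enough. Split off $L_0$ again, merge the rest in equal parts with the $1$-groups of the teams, and run selection in each. In the sense of $\leadsto$, we arrive at a state with pure groups that lies in the interior of $K$ in its slice.

Thus some program maps $K$ into its interior and passes through $y_6>1-\delta/2$. Apply Lemma~\ref{le:real} with accuracy $\delta/2$. Its conclusion persists if all entries in the last row of $A$ are lowered slightly. Action $6$ is then strictly dominated in $u(A)$ by the equal mixture of actions $4$ and $5$.
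\end{proof}

\section{Case Studies}\label{sec:cases}

\subsection{Anti-coordination with a safe action}

Consider
\[
A=\begin{bmatrix}1&9&5\\9&1&5\\4&4&4\end{bmatrix}.
\]
With $d=y_1-y_2$, the rewards are $r=(5-4d,\,5+4d,\,4)$. The state $\hat y=(\frac12,\frac12,0)$ always earns $5$, so it strictly dominates the safe action $3$. Moreover, $(\hat y-y)^\top Ay=y_3+4d^2$, so $\hat y$ is evolutionarily stable and attracts all interior solutions in a well-mixed population.

On dynamic networks, the fate of the safe action is governed by a sharp threshold on the amplitude of the oscillations. The geometric mean of $r_1$ and $r_2$ is $\sqrt{25-16d^2}$, which exceeds $4$ exactly when $|d|<3/4$. By Theorem~\ref{th:nec}, for interior solutions on every network,
\[
\limsup_{t\to\infty}|d(t)|<3/4\quad\Longrightarrow\quad y_3(t)\to0 .
\]
Conversely, a closed curve that visits $d=D$ and $d=-D$, for some $D>3/4$, is strictly justified. By Theorem~\ref{th:track}, a network with eight communities can eventually keep $|d|$ below $0.76$ while $99\%$ of the population plays the dominated action $99\%$ of the time.

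Adding a constant $C\geq0$ to all rewards leaves the equilibria unchanged, but it changes $\R$. Indeed, $(1+C)(9+C)>(4+C)^2$ exactly when $C>7/2$. For such $C$, the safe action vanishes along all interior solutions on all networks.

\subsection{Rock--Paper--Scissors with seasonal migration}

Consider
\[
A=\begin{bmatrix}4&1&8\\8&4&1\\1&8&4\end{bmatrix}.
\]
Since $v^\top Av=-\frac12\sum_iv_i^2$ whenever $\mathbf 1^\top v=0$, the barycenter is an interior evolutionarily stable state. The boundary $e_1\to e_2\to e_3\to e_1$ is an improvement cycle. At the midpoint of the first edge the rewards are $(2.5,\,6,\,4.5)$, and the other edges are analogous. By Theorem~\ref{th:cycle}, there is a symmetric seasonal network on which an open set of solutions keeps circling as close to the boundary as we wish. The global part of the folk theorem in~\cite[Theorem~2]{GZT} therefore already fails for three actions.

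\section{Conclusion}\label{sec:conclusion}

In this letter, we have determined what the replicator equation on dynamic community networks predicts when only the game is known. Limit sets of interior solutions are always justified. For nondegenerate games, every compact connected justified set is approximated by limit sets, and the possible survivors are exactly the actions that are rationalizable with logarithmic utility. Symmetry of the interactions restricts the possible paths, but it does not restore the elimination of strictly dominated actions.

Three questions remain open. First, Theorem~\ref{th:sharp} is sharp over all matrix games, but we have not characterized the limit sets of a given game on symmetric networks. Second, our migration schedules are fast and finely tuned, and it would be useful to know how the set of survivors shrinks when the rates and the network are constrained. Third, other imitation protocols give the same equation in a well-mixed population, and they may enforce different solution concepts on dynamic networks.

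\end{document}
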